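# Deterministic Distributed $k$-Means and $k$-Median: Nearly Tight Communication Bounds on Every Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Ehrlich and Liang showed that random sampling lets a network build a coreset for $k$-means or $k$-median without paying for a full coreset at every node. We determine what can be done without randomness, on every connected graph $G$ with $n$ nodes. In high dimension, a deterministic protocol that forwards input points must transmit $\Omega(k\Phi(G)/\epsilon^2)$ points to build an $\epsilon$-coreset, and $\Omega(k\Phi(G)/\epsilon)$ points to find a $(1+\epsilon)$-approximate clustering, in any number of rounds. Here $\Phi(G)$ is an explicit Steiner tree parameter between $n-1$ and $n\log^2 n$. We give protocols that match both bounds up to factors polynomial in $\log(k/\epsilon)$ and $\log\log n$. For arbitrary messages, we prove lower bounds of $\Omega(nkd/\epsilon^2)$ and $\Omega(nkd/\epsilon)$ bits in dimension $d$.

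## 1 Introduction

Data collected at many sites is usually clustered through a summary, because moving all of it is too expensive. The standard summary is an $\epsilon$-coreset, a weighted set with nearly the same cost as the data for every choice of $k$ centers.

Balcan, Ehrlich and Liang [2] compare three ways to compute a coreset in a network. In the first, every node sends its own coreset. In the second, due to Zhang et al. [20], coresets are merged and reduced along a tree of height $h$. Errors accumulate on the way, which in the accounting of [2] costs a factor $h^2$ for $k$-median and $h^4$ for $k$-means. Their own method draws a single global random sample, and each node adds only $k$ local centers to its share of it. The first two methods can be run deterministically, but the third fails with small probability.

In this paper we ask how much of the saving survives if the protocol must never fail. Let $\tau(r)$ be the largest number of edges needed to connect a set of $r$ nodes of $G$, and define
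$$\Phi(G)=\max_{2\le r\le n}\ \tau(r)\,\log^2\frac{2n}{r}.$$
For both objectives we prove the following bounds.

| Task | Points transmitted (Theorem 2) | Bits, arbitrary messages (Theorem 4) |
|---|---|---|
| $\epsilon$-coreset | $\tilde\Theta(k\Phi(G)/\epsilon^2)$ | $\Omega(nkd/\epsilon^2)$ |
| $(1+\epsilon)$-approximate centers | $\tilde\Theta(k\Phi(G)/\epsilon)$ | $\Omega(nkd/\epsilon)$ |

Throughout, a tilde hides factors polynomial in $\log(k/\epsilon)$ and $\log\log n$, and never a factor $\log n$. The lower bounds lose only constants.

The factor $n$ that sampling removes therefore returns on every network. Accumulation of error is also real, and unlimited interaction does not prevent it. Its price on the worst tree of height $h$ is $\log^2h$ for both objectives, while a grid pays essentially nothing.

The bounds on points concern protocols that forward input points, with side information, in polynomially large dimension. The bounds on bits allow any messages and hold for $k\ge2$ once $d$ is of order $\epsilon^{-2}+\log k$. We do not bound local computation.

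**Comparison to Known Bounds:** The best randomized coreset protocol we know uses about $nk+kd/\epsilon^4$ bits with a coordinator, up to logarithmic factors [7]. The known lower bounds are $\Omega(nk)$ bits for any constant approximation [6], and $\Omega(kd/\epsilon^2)$ bits to store all costs in high dimension [21]. Neither multiplies $n$ by a function of $\epsilon$, and by [7] no bound for constant error probability can. On the deterministic side, the logarithmic method [4, 1] reduces the overhead of merging to a power of $\log n$ on any graph. We determine the overhead for each graph and prove that it is necessary. Section 6 discusses further related work.

## 2 Preliminaries

The network is a connected graph $G$ with $n\ge2$ nodes, one of which is the root. Each node holds a list of points of $\mathbb R^d$ with integer coordinates of magnitude at most $\Delta$. The union $P$ has $N$ points. For a set $X$ of at most $k$ centers,
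$$\mathrm{cost}(P,X)=\sum_{p\in P}d(p,X)^z,$$
where $z=1$ for $k$-median and $z=2$ for $k$-means. The minimum cost is $\mathrm{OPT}$. We write $\log$ for base 2 and assume that $\epsilon$ is below a small absolute constant.

We use two standard results.

- **Transportation inequality** [17]. If $\gamma$ is Gaussian with covariance at most $I/d$, then every distribution $\nu$ satisfies $W_2(\nu,\gamma)^2\le\frac2d\,\mathrm{KL}(\nu\|\gamma)$. Here $W_2^2$ is the least expected squared distance over couplings.
- **Singular values** [19, Theorem 4.6.1]. If a matrix has $s$ independent, centered, isotropic, $O(1)$-subgaussian rows in $\mathbb R^t$, then its singular values are $\sqrt s\pm O(\sqrt t+u)$ with probability at least $1-2e^{-u^2}$.

### 2.1 Coresets and Protocols

**Definition 1 (coreset).** An $\epsilon$-coreset of $P$ is a finite subset of $\mathbb R^d$ with real weights whose weighted cost lies in $(1\pm\epsilon)\,\mathrm{cost}(P,X)$ for every $X$.

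**Definition 2 (protocol).** In each step, a node either *announces* a bit, which all nodes hear, or *transmits* to a neighbor an input point that it owns or has received. The bits announced so far determine the next step, including the name (owner and index) of any transmitted point. The *view* of a node consists of the announcements and the points it holds. Each announced bit, and the root's output, may be any function of that node's view.

We write $T$ for the worst-case number of transmissions, the measure used in [2], and $B$ for the worst-case number of announced bits. Announcements cover weights, local costs and control messages. Letting all nodes hear them only strengthens a lower bound, and a network can simulate them with $nB$ bits.

The sequence of announcements is the *transcript*. Induction on the steps gives the following fact.

**Fact 1.** Fix the list sizes and a transcript $\pi$. Suppose that for each node, the points it holds under $\pi$ have the same coordinates in $P$ as in some input with transcript $\pi$. Then $P$ has transcript $\pi$.

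## 3 Lower Bounds for Deterministic Protocols

In this section we prove a lower bound for graphs that contain long passages.

**Definition 3 (corridor).** A corridor of length $\ell$ is a sequence of disjoint nonempty node sets $A_1,\dots,A_\ell$, called *cells*, that avoid the root. For $1<i<\ell$, all neighbors of $A_i$ must lie in $A_{i-1}\cup A_i\cup A_{i+1}$.

Suppose that $G$ has $K$ disjoint corridors of length $\ell=3^{L-1}$. Divide each into thirds recursively, down to single cells. We call the resulting intervals *regions*, so that each cell lies in $L$ regions. A region $R$ has $|R|$ cells. Its *core* is its middle third, or $R$ itself if $|R|=1$. The parent of a full corridor is the whole graph, written $*$.

The idea is to move the data in a direction that the root does not know. Points that start in a core and never leave its region can be shifted slightly without affecting anything outside the region. The points that do leave must stay in place. There are few of them, because each one travels far. A shift is available at each of the $L$ scales. These shifts add up linearly, while the evidence that any one node has of them adds up only in squares.

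Let $\beta$ be small and $M=\lceil L^2/\beta^2\rceil$. One node in each cell holds $M$ points from each of $k$ *groups*, so $N=kK\ell M$. Take an auxiliary space of dimension $O(N)$ with an orthonormal basis consisting of

- a vector $e_p$ for each point $p$,
- a vector $e_{a,R}$ for each group $a$ and region $R$, and
- a vector $e_{a,0}$ for each group $a$.

For $p$ in group $a$, put
$$f_p=e_p+\frac1{\sqrt L}\sum_{R:\ p\text{ starts in the core of }R}e_{a,R},\qquad\text{so that}\quad 1\le\|f_p\|^2\le2 .$$
A linear map $Z$ from this space to $\mathbb R^d$ defines an input $P(Z)$. The point $p$ lies at $o_a+q_p$, where $o_a=(30ka,0,\dots,0)$ and the *offset* $q_p$ is $Zf_p$ rounded to multiples of $1/d$. When all offsets have norm at most 2, scaling by $d$ gives a legal input with $\Delta=O(k^2d)$.

The construction also takes vectors $c_1,\dots,c_k$ of norm at most 2 that are functions of the root's view. They are needed only in Section 3.2, and are set to zero if some offset has norm above 2.

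**Algorithm 1: Construction of two indistinguishable inputs**

1. Let $Z$ have independent $\mathcal N(0,1/d)$ entries. Call $Z$ *typical* if $\|Z^\top Z-I\|\le\beta^2$ and $|\langle c_a,Ze_{a,0}\rangle|\le\beta^2$ for all $a$. Let $\pi$ be the most likely transcript of $P(Z)$ for typical $Z$. Let $\mathcal E$ be the event that $Z$ is typical and gives $\pi$.
2. Let $E_{a,R}$ be the set of points of group $a$ that start in the core of $R$ and leave $R$ under $\pi$. Put
$$s_{a,R}=\sqrt L\,e_{a,R}-\sum_{p\in E_{a,R}}e_p,\qquad S_{a,R}=\frac\beta L\sum_{R'\supseteq R}s_{a,R'} .$$
3. Put $\theta_{a,*}=0$. Let $\theta_{a,R}=S_{a,R}$ if $\|S_{a,R}\|\le1$, and otherwise give it the value at the parent. Define the unit vector $u_{a,R}=\theta_{a,R}+\sqrt{1-\|\theta_{a,R}\|^2}\,e_{a,0}$.
4. Draw $Z_*$ conditioned on $\mathcal E$. Going down the regions, draw $Z_R$ from the matrix of its parent by the coupling of Lemma 1. The coupling keeps $Zf_p$ fixed for all $p$ held both inside and outside $R$, and keeps the vectors $Z_Ru_{a,R}$ close to those of the parent.
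5. Output $P^0=P(Z_*)$, the input $P$ in which each cell $A$ takes its points from $P(Z_A)$, and the directions $x_a=Z_*e_{a,0}$.

**Theorem 1.** *Let $G$ contain $K$ disjoint corridors of length $\ell=3^{L-1}$. Consider a deterministic protocol for $k$-means or $k$-median on inputs with $N=\mathrm{poly}(n,k,1/\epsilon)$ and $\Delta=O(k^2d)$, where $d$ exceeds a fixed polynomial in $n,k,1/\epsilon$ and $B$.*

- *If the root outputs an $\epsilon$-coreset, then $T=\Omega(kK\ell L^2/\epsilon^2)$.*
- *If it outputs $(1+\epsilon)$-approximate centers, then $T=\Omega(kK\ell L^2/\epsilon)$.*

We apply Algorithm 1 with $\beta=200\epsilon$ for the first claim and $\beta=200\sqrt\epsilon$ for the second.

### 3.1 Proof of Theorem 1: Coresets

Nodes see the coordinates of their points and may react to any change in them. The following lemma, proved in Appendix A, keeps shared points exactly equal.

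**Lemma 1.** *Let $Z$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries, and let $\Pr[\mathcal E]\ge e^{-b}$. Let $U$ and $U'$ have $k$ orthonormal columns, and let $F$ satisfy $F^\top U=F^\top U'$. There is a pair $(Z,Z')$, each distributed as $Z$ conditioned on $\mathcal E$, with*
$$ZF=Z'F\qquad\text{and}\qquad \mathbb E\|ZU-Z'U'\|_F^2\le 8b/d .$$

**Lemma 2.** *Suppose that $T\le kK\ell L^2/(108\beta^2)$ and $d\ge C(N+nL^2(B+1))/\beta^4$ for a large constant $C$. Then some outcome of Algorithm 1 has the following properties, where $q^0_p$ and $q_p$ are the offsets in $P^0$ and $P$.*

1. *The root has the same view on $P^0$ and $P$.*
2. *There are numbers $\xi_p\in[0,\beta]$, with average at least $\beta/7$, such that for $p$ in group $a$ and up to additive errors $O(\beta^2)$,*
$$\|x_a\|=1,\qquad \|q_p\|=\|q_p^0\|=\|f_p\|,\qquad \langle q^0_p,x_a\rangle=\langle c_a,x_a\rangle=0,\qquad \langle q_p,x_a\rangle=\xi_p .$$
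3. *Any two points of $P$ with the same owner are at distance at least 1.*

*Proof.* The singular value bound controls $Z^\top Z$. Chebyshev's inequality controls $\langle c_a,Ze_{a,0}\rangle$, because $Ze_{a,0}$ is independent of $P(Z)$. Hence $Z$ is typical with probability at least $1/2$, and $\Pr[\mathcal E]\ge2^{-B-1}$.

First we check that Step 4 is possible. By construction,
$$\langle s_{a,R},f_p\rangle=\begin{cases}1&\text{if $p$ is in group $a$, starts in the core of $R$, and never leaves $R$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
The norm of $S_{a,R}$ only grows as $R$ shrinks. So $\theta_{a,R}$ differs from its parent's value by $0$ or by $\frac\beta Ls_{a,R}$. By (1), the change in $u_{a,R}$ is orthogonal to $f_p$ for every $p$ held both inside and outside $R$. The vectors $u_{1,R},\dots,u_{k,R}$ have disjoint supports. Thus Lemma 1 applies with $b=B+1$.

Assign each node to the smallest region containing it, or to $*$ if there is none. Suppose a node $v$ holds $p$. Consider the path in the tree of regions from the region of $v$ to that of the owner of $p$. Every region on it, except the highest, contains exactly one of these two nodes. So $Z_Rf_p$ is constant along the path. Each node therefore holds the same points in $P$ as in the input of its own region, which has transcript $\pi$. Fact 1 gives property 1, since the root is assigned to $*$.

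For each cell $A$, Minkowski's inequality gives
$$\mathbb E\sum_a\|Z_Au_{a,A}-x_a\|^2\le 8L^2(B+1)/d .$$
There are at most $n$ cells, so in some outcome all these distances are at most $\beta^2$ and all matrices lie in $\mathcal E$. For $p$ in cell $A$ and group $a$, put $\xi_p=\langle\theta_{a,A},f_p\rangle$. This lies in $[0,\beta]$ by (1). Typicality now gives the equations in property 2. It also gives property 3, since $\|f_p-f_{p'}\|\ge\sqrt2$.

It remains to bound the average of $\xi_p$. Let $t_p$ be the number of transmissions of $p$. If $p\in E_{a,R}$, then $p$ has crossed an outer third of $R$ or left a single cell, so $|R|\le3t_p$. The regions with $p\in E_{a,R}$ form a chain $R_1\supset R_2\supset\cdots$, and hence $|R_i|\le3^{2-i}t_p$. Let $r_p(A)$ be the number of these regions that contain the cell $A$. Then
$$\sum_Ar_p(A)^2=\sum_i(2i-1)|R_i|\le9t_p .$$
We also have
$$\|S_{a,A}\|^2=\frac{\beta^2}{L^2}\Big(L^2+\sum_{p\text{ in group }a}r_p(A)^2\Big).$$
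The average of this quantity over pairs $(a,A)$ is at most $\beta^2+9\beta^2T/(kK\ell L^2)\le1/6$. So $\theta_{a,A}=S_{a,A}$ for all but a $1/6$ fraction of the pairs. Moreover, at most a fraction $T/N\le1/108$ of the points is ever transmitted.

For every remaining point, (1) shows that $\xi_p$ is $\beta/L$ times the number of cores containing its cell. A cell lies in at least $L/3$ cores on average. The average of $\xi_p$ is therefore at least $\beta(\frac13-\frac16-\frac1{108})\ge\beta/7$. ∎

Now take $\beta=200\epsilon$ and $c_a=0$, and suppose that $T$ is as in Lemma 2. Let $X=\{o_a+x_a:a\in[k]\}$. Up to $O(\beta^2)$, the squared distance from $p$ to $X$ is $\|f_p\|^2+1\in[2,3]$ in $P^0$, and it is smaller by $2\xi_p$ in $P$. For either objective, the cost of $p$ falls by at least $\xi_p/2-O(\beta^2)$. Hence
$$\mathrm{cost}(P^0,X)-\mathrm{cost}(P,X)\ge\big(\beta/14-O(\beta^2)\big)N>7\epsilon N .$$
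The two costs sum to at most $7N$, so no weighted set is an $\epsilon$-coreset of both inputs. This contradicts property 1.

### 3.2 Proof of Theorem 1: Clustering

Take $\beta=200\sqrt\epsilon$. To define $c_a$, take the output center nearest to $o_a$, subtract $o_a$, and project onto the ball of radius 2. Suppose that $T$ is as in Lemma 2, and consider the input $P$.

We have $\mathrm{OPT}\le2^zN$. If some $o_a$ had no output center within distance $10k$, its group would cost at least $(N/k)(8k)^z>2\,\mathrm{OPT}$. So each group has exactly one nearby center, which serves all of its points. Projection increases no distance to these points. Thus $\{o_a+c_a\}$ is also a $(1+\epsilon)$-approximate solution.

Move $c_a$ to $c_a+\mu x_a$, where $\mu=\beta/56$. The squared distance from $p$ changes by $\mu^2-2\mu\xi_p+O(\beta^3)$. The old distance $D$ is at most 4. If $D\ge1/2$, the cost of $p$ changes by at most
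$$\mu^2-\mu\xi_p/4+O(\beta^3).$$
This is immediate for $k$-means. For $k$-median it follows from $\sqrt{D^2+t}-D\le t/(2D)$.

By property 3, at most one point per owner and group has $D<1/2$. These points form a fraction at most $1/M\le\beta^2$, and the cost of each changes by $O(\beta)$. The average change is therefore at most
$$\mu^2-\mu\beta/28+O(\beta^3)\le-\beta^2/4000=-10\epsilon .$$
The move saves at least $10\epsilon N>\epsilon\,\mathrm{OPT}$, a contradiction. ∎

## 4 Dependence on the Network Topology

We now find the best corridors in a given graph and show that they determine the communication cost.

### 4.1 General Graphs

**Theorem 2.** *The following hold for $k$-means and $k$-median on every connected graph $G$.*

*(a) Under the assumptions of Theorem 1 on $N$, $\Delta$ and $d$, a deterministic protocol needs $T=\Omega(k\Phi(G)/\epsilon^2)$ for an $\epsilon$-coreset and $T=\Omega(k\Phi(G)/\epsilon)$ for $(1+\epsilon)$-approximate centers.*

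*(b) For all $N$, $\Delta$ and $d$, there are deterministic protocols for these tasks with $T=\tilde O(k\Phi(G)/\epsilon^2)$ and $T=\tilde O(k\Phi(G)/\epsilon)$ respectively, and with $B=\mathrm{poly}(n,N)\log(2d\Delta)$.*

In (b), $B$ grows only logarithmically with $d$. So (a) applies to these protocols once $d$ is a large enough polynomial in $n$, $k$ and $1/\epsilon$.

*Proof.* Part (b) is proved in Appendix B. For (a), it suffices to find corridors with $K\ell L^2=\Omega(\Phi(G))$. Single nodes give $n-1$ corridors of length 1. We may therefore assume that $\Phi(G)=\tau\log^2(2n/r)\ge Cn$ for a large constant $C$, where $\tau=\tau(r)$. Since $\tau\le n$, the ratio $2n/r$ is then large, and $\tau/r\ge\sqrt{2n/r}$.

Fix $r$ terminals that need $\tau$ edges. For $t\ge0$, let $G_t$ be the subgraph induced by the nodes within distance $t$ of a terminal, and let it have $\kappa_t$ components. Two terminals in one component are linked by a chain of terminals with steps of length at most $2t+1$. So a minimum spanning tree of the terminals, under graph distance, has at most $\kappa_t-1$ edges longer than $2t+1$. It follows that
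$$\tau\le r+2\sum_{t\ge0}(\kappa_t-1).$$

Consider the pairs $(t,H)$ where $H$ is a component of $G_t$ that avoids the root. There are at least $(\tau-r)/2$ of them. Inclusion between consecutive values of $t$ makes them a forest with at most $r$ leaves. All but $2r$ of its vertices have exactly one child, and these vertices form at most $2r$ maximal paths.

To each such vertex $(t,H)$, associate the nodes of $H$ at distance exactly $t$ from the terminals. These sets are disjoint. They are nonempty because $G$ is connected and the child component avoids the root. Along each path they form a corridor.

Let $\ell$ be the largest power of 3 that is at most $\tau/(16r)$, and cut the paths into pieces of length $\ell$. This wastes at most $2r\ell\le\tau/8$ cells. We obtain $K\ell\ge\tau/4$ and $L=\Omega(\log(2n/r))$. ∎

### 4.2 Rooted Trees

Trees are the setting in which [2] compare their method with that of [20].

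**Theorem 3.** *Under the assumptions of Theorem 2, the worst-case deterministic cost over trees with $n$ nodes and height $h$ is*
$$\tilde\Theta\big(nk\log^2(2h)/\epsilon^2\big)\ \text{ points for an $\epsilon$-coreset,}$$
*and $\tilde\Theta(nk\log^2(2h)/\epsilon)$ points for $(1+\epsilon)$-approximate centers.*

*Proof.* Every such tree has $\tau(r)\le\min(n,rh)$, and hence $\Phi=O(n\log^2(2h))$. For the lower bound, attach $\lfloor(n-1)/h\rfloor$ paths of length $h$ to the root, and attach the remaining nodes to it as leaves. Each path contains a corridor whose length is a power of 3 greater than $h/3$. Now apply Theorem 1. ∎

Restricting a network to a spanning tree can be costly. In a square grid, $r$ nodes can be connected through one column and about $\sqrt r$ evenly spaced rows. So $\tau(r)=O(\sqrt{nr})$ and $\Phi=\Theta(n)$. The comb formed by the first row and all columns is a shortest-path tree of this grid, and it has $\Phi=\Theta(n\log^2n)$.

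## 5 Arbitrary Messages

Theorem 1 needs some restriction on messages, since 1-means can be solved by adding vectors along a tree. For $k\ge2$, however, the factor $n$ remains without any restriction. In this section protocols only announce bits, which may encode anything. Deterministic protocols are the case $\delta=0$.

**Theorem 4.** *There is a constant $C$ with the following property. Let $k\ge2$, $n\ge C$, $d\ge C/\epsilon^2+\log k$, $\Delta=\mathrm{poly}(k,d)$ and $0\le\delta\le e^{-Ckd}$. Put $\Lambda=\min\{nkd,\log(1/\delta)\}$. For both objectives, a randomized protocol that fails with probability at most $\delta$ needs $\Omega(\Lambda/\epsilon^2)$ bits for an $\epsilon$-coreset and $\Omega(\Lambda/\epsilon)$ bits for $(1+\epsilon)$-approximate centers.*

In this range, the term $\epsilon^{-2}\log(1/\delta)$ in the $k$-median bound of [2] is thus necessary when read in bits, until it reaches $nkd/\epsilon^2$. For $\delta=0$ and large $d$, Theorem 2(b) matches both bounds up to logarithmic factors.

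*Proof.* Let $\alpha$ be a small constant, and let $C$ be large in terms of $\alpha$. Put $M=\lfloor\alpha/\epsilon^2\rfloor$ for coresets and $M=\lfloor\alpha/\epsilon\rfloor$ for clustering. Put
$$\beta=(2M)^{-1/2},\qquad r=\min\{n-1,\lfloor\ln(1/\delta)/(4kd)\rfloor\}.$$
Each of $r$ non-root nodes receives $M$ points in each of $\lfloor k/2\rfloor$ groups. A point of group $a$ is $o_a+q_p$, where $o_a=(10a,0,\dots,0)$, $q_p=y_p/\|y_p\|$, and the $y_p\sim\mathcal N(0,I/d)$ are independent. Rounding to multiples of $d^{-2}$ is absorbed by the error terms below. Call this distribution $\mathcal D$, and fix the coins so that the error probability under $\mathcal D$ is at most $\delta$. We assume $B\le\alpha^2Nd$ and derive a contradiction.

Given the transcript $\Pi$, the inputs of the nodes are independent. Their KL divergences from the Gaussian sum to at most $B$ in expectation. By the transportation inequality, there is for each $\Pi$ and each node a randomized map from a Gaussian array $(g_p)$ to a sample $(y_p)$ of that node's conditional law, such that $\sum_p\mathbb E\|y_p-g_p\|^2\le2B/d$ over all nodes.

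Draw $P^0\sim\mathcal D$, with transcript $\Pi$. Independently draw uniform signs $\sigma_1,\dots,\sigma_M$ and vectors $x_a\sim\mathcal N(0,I/d)$. At each node, independently, draw $\mathcal N(0,I/d)$ vectors $g_{a,0},\dots,g_{a,M}$ conditioned on
$$x_a=\beta\sum_{j=1}^M\sigma_jg_{a,j}+g_{a,0}/\sqrt2 .$$
Apply the node's map to the vectors with $j\ge1$. This gives an input $P$ with transcript $\Pi$. The array of any single node is Gaussian and independent of $(\sigma,\Pi)$. So, given $\Pi$, each node's input has the same law in $P$ as in $P^0$.

The arrays fed to the maps have joint divergence at most $r\lfloor k/2\rfloor\frac d2\ln2\le rkd/4$ from independent Gaussian arrays. Independent arrays would produce $\mathcal D$, so $\mathrm{KL}(\mathrm{law}(P)\|\mathcal D)\le rkd/4$. If the protocol erred on $P$ with probability at least $1/2$, this divergence would be at least $\frac12\ln(1/\delta)-\ln2>rkd/4$. It remains to show that it does err this often.

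Let $p$ be the $j$th point of group $a$ at some node. Given the signs, $\langle g_p,x_a\rangle$ has mean $\sigma_j\beta$ and variance at most $2/d$. Let $Y$ be the matrix with columns $g_{a,1},\dots,g_{a,M}$, so that $\mathbb E\|Y\|^2=O(1)$. Given the node's points and $Y$, the second moment of $\langle q_p-g_p,x_a\rangle$ is at most
$$\|q_p-g_p\|^2\big(\beta^2\|Y\|^2+1/d\big).$$
The average of $\mathbb E\|q_p-g_p\|^2$ is $O(\alpha^2)$, and $d^{-1/2}=O(\alpha\beta)$. Put $\hat x_a=x_a/\|x_a\|$, and recall that $x_a$ is independent of $P^0$. The Cauchy–Schwarz and Markov inequalities give, with probability at least $0.9$,
$$\operatorname*{avg}_p\big|\,|\langle q_p,\hat x_a\rangle|-\beta\,\big|=O(\alpha\beta),\qquad \operatorname*{avg}_p|\langle q^0_p,\hat x_a\rangle|=O(\alpha\beta).\tag{2}$$

For coresets, use the centers $o_a\pm\hat x_a$. By (2), the average costs of $P$ and $P^0$ are $(2-2\beta)^{z/2}$ and $2^{z/2}$, up to $O(\alpha\beta)$. Since $\epsilon\le\sqrt{2\alpha}\,\beta$, the common output is wrong for one of the two inputs. It is wrong for $P^0$ with probability at most $\delta$, and hence for $P$ with probability at least $1/2$.

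For clustering, (2) shows that the centers $o_a\pm\beta\hat x_a$ have average cost at most $1-\beta^2/4$ on $P$. Write each output center as $o_a+c$, where $o_a$ is the nearest group origin. Compared with cost 1, it saves at most $\langle q_p,c/\|c\|\rangle^2$ on a point of group $a$, and nothing on other groups.

The sum of these bounds has the same expectation for $P$ as for $P^0$, because each term involves only $\Pi$ and one node. For $P^0$, the singular value bound shows that this expectation is
$$k\cdot O\big(1+(rM+\log k)/d\big)=O(\alpha\beta^2N),$$
as $r\ge1/\alpha$. So with probability at least $0.9$, the output has average cost at least $1-O(\alpha\beta^2)$ on $P$. Since $\epsilon\le2\alpha\beta^2$, the protocol errs on $P$ with probability at least $0.8$. ∎

## 6 Further Related Work

The optimal size of a centralized Euclidean coreset is now known up to logarithmic factors [12]. It can be superlinear in $k$. This does not conflict with Theorem 2(b), where the root builds its coreset from both points and announcements.

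The closest predecessors of Theorem 4 are the deterministic lower bound for distributed covariance sketches in [13] and the bounds for range counting in [14]. Logarithmic penalties for determinism are known for comparison-based quantile summaries [8] and for $k$-median with distance queries in general metrics [9]. In those models the algorithm does not see coordinates, whereas Theorem 1 lets nodes compute arbitrary functions of them.

Several of our tools come from earlier work. Replacing conditioning by a short coupling goes back to Marton [15]. Steiner trees appear in network lower bounds in [5], and our corridors are the moats of [11]. Appendix B uses the hierarchical selection of centers from [9]. It also represents points by a projection and a residual norm, as in [10, 16]. For $k$-means, the idea of first agreeing on a subspace appears in distributed PCA [3].

## A Proofs for Section 3

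*Proof of Lemma 1.* Without conditioning, $(ZF,ZU)$ and $(ZF,ZU')$ are centered Gaussians with the same covariance. Call their common law $\gamma$. Given the first component $y$, the second has a Gaussian law $\gamma_y$ with covariance at most $I/d$.

Let $\nu$ and $\nu'$ be the laws of the two pairs conditioned on $\mathcal E$. They have the same first marginal $\bar\nu$, and each has density at most $e^b$ with respect to $\gamma$. The chain rule gives
$$\mathbb E_{y\sim\bar\nu}\,\mathrm{KL}(\nu_y\|\gamma_y)\le b,$$
and likewise for $\nu'$. The transportation inequality and the triangle inequality for $W_2$ give $\mathbb E_yW_2(\nu_y,\nu'_y)^2\le8b/d$.

Draw $y\sim\bar\nu$, and draw the two second components from an optimal coupling of $\nu_y$ and $\nu_y'$. Complete each pair to a matrix using the conditional law of $Z$ given that pair and $\mathcal E$. ∎

## B Proofs for Section 4

We prove Theorem 2(b). The nodes first announce their list sizes. Whenever a node holds two points, possibly equal, it announces their inner product unless this has already been done. These announcements give the stated bound on $B$, and all intermediate choices below are functions of them. A subspace is *public* if it is spanned by input points that have been sent to all nodes. We write $\Phi=\Phi(G)$.

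### B.1 A Merging Schedule

Start with $n_0$ *blocks*, each a list of points stored at a node, where $n_0$ is the power of two in $[2n,4n)$. We run stages $j=1,2,4,\dots$ until one block remains. The number of stages is $J=O(\log\log(4n))$.

In stage $j$, connect the nodes that store blocks by a minimum Steiner tree, and order the blocks along a walk around it. Call these the *base blocks* of the stage. Merge consecutive blocks in pairs for $j$ levels, stopping early if only one remains. Before two blocks are merged, send both along the part of the walk spanned by the base blocks below them. The node of a base block thus sees every merge above it in this stage.

Stage $j$ starts with $n_02^{1-j}$ blocks. Its walk has length at most $2\tau(r)$, where $r=\min(n,n_02^{1-j})$, and
$$\log(2n/r)\ge\max(1,j-2)\ge j/3 .$$
If its blocks have size at most $jm$, the stage therefore transmits $O(j^2m\,\tau(r))=O(m\Phi)$ points.

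### B.2 Finding a Subspace

**Lemma 3.** *Let $V_0$ be public, and put $r_p=d(p,V_0)$ and $W=\sum_pr_p^z$. Let $1\le1/\gamma\le\mathrm{poly}(k/\epsilon)$. With $\tilde O(\Phi/\gamma)$ transmissions, one can obtain a public $V\supseteq V_0$ such that every unit vector $x\perp V$ satisfies*
$$\sum_{p:\,r_p>0}r_p^{z-2}\langle p,x\rangle^2\le\gamma W .$$

*Proof.* Assume $W>0$. For $r_p>0$, let $v_p$ be the unit vector along the component of $p$ orthogonal to $V_0$. We send $v_p$ by transmitting $p$. The goal is $x^\top\Sigma x\le\gamma$, where $\Sigma=\frac1W\sum_pr_p^zv_pv_p^\top$.

We use three facts about symmetric $d\times d$ matrices. The function $\operatorname{tr}\exp$ is monotone. For fixed $Y$ and random $H$, by [18, Corollary 3.3],
$$\mathbb E\operatorname{tr}e^{Y+H}\le\operatorname{tr}\exp(Y+\ln\mathbb Ee^H).\tag{3}$$
Finally, if $Y$ has at most $R$ negative eigenvalues, then
$$e^{\lambda_{\max}(Y)}\le\operatorname{tr}e^Y-d+R+1.\tag{4}$$

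*Local reduction.* Suppose a node has a distribution on unit or zero vectors with second moment $\Sigma'$. Then $\ln\mathbb Ee^{-vv^\top}\preceq-\Sigma'/2$. By (3), some $v_1,\dots,v_m$ in the support satisfy $\operatorname{tr}\exp\sum_i(\Sigma'/2-v_iv_i^\top)\le d$. By (4),
$$\Sigma'\preceq\frac2m\sum_iv_iv_i^\top+\frac{2\ln(m+1)}mI.\tag{5}$$

Each node applies (5) to its own vectors, weighted by $r_p^z$. A node of total weight $W'$ makes $\lceil nW'/W\rceil$ copies of the resulting block. Pad with blocks of zero vectors to reach $n_0$ blocks. If $\Sigma_{\rm start}$ is the average of $vv^\top$ over all their entries, then
$$\Sigma\preceq8\Sigma_{\rm start}+\frac{2\ln(m+1)}mI .$$

*One stage.* Blocks in stage $j$ have size $jm$. Between stages we list each vector twice, which changes no average. To merge two blocks, pair their entries and keep one vector from each pair.

Put $\theta_t=1/\big(2(jJ+j-1-t)\big)$ for $-1\le t<j$. A direct check gives $\theta_t-\theta_t^2\ge\theta_{t-1}$. Each base block $b$ has a matrix $Y_b$, initially zero. When a merge above $b$ at level $t\ge0$ keeps $v'$ and drops $v$, add to $Y_b$ the matrix
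$$\theta_t(vv^\top-v'v'^\top)-\theta_t^2(vv^\top+v'v'^\top).$$
For $A=vv^\top-v'v'^\top$ we have $\ln\cosh(\theta_tA)\preceq\theta_t^2A^2/2\preceq\theta_t^2(vv^\top+v'v'^\top)$. By (3), a fair choice between the two vectors does not increase $\sum_b\operatorname{tr}e^{Y_b}$ in expectation. We make the choice that does not increase it. Each term depends only on inner products of vectors held by one node, so the announcements determine this choice.

Each $Y_b$ has rank at most $2j^2m$. By (4) and Jensen's inequality, the average of the $Y_b$ is at most $\ln(2j^2m+1)\,I$. Let $\Sigma_t$ be the average of $vv^\top$ after $t$ levels. The average of the $Y_b$ equals
$$2jm\sum_t\big[(\theta_t-\theta_t^2)\Sigma_t-\theta_t\Sigma_{t+1}\big]\ \succeq\ 2jm\big(\theta_{-1}\Sigma_0-\theta_{j-1}\Sigma_{\rm end}\big).$$
Consequently
$$\Sigma_0\preceq\Big(1+\frac1J\Big)\Sigma_{\rm end}+\frac{(J+1)\ln(2j^2m+1)}mI .$$

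*Conclusion.* Reduce the last block to $m$ vectors by (5). Send the corresponding points to all nodes, and add them to $V_0$ to form $V$. Since $(1+1/J)^J\le e$, every unit vector $x\perp V$ satisfies
$$x^\top\Sigma x=O\big(J^2\log(m\log(4n))/m\big).$$
Thus $m=\tilde O(1/\gamma)$ suffices, and the number of transmissions is $O(Jm\Phi)$. ∎

### B.3 Coresets

Write $\rho(X)=\mathrm{cost}(P,X)^{1/z}$, and let $X^*$ be optimal. For a nonempty finite set $Q$, let $Q'$ consist of a nearest point of $Q$ to each center of $X^*$. The triangle inequality gives
$$d(p,Q')\le d(p,Q)+2\,d(p,X^*).\tag{6}$$

*A crude solution.* Each node forms a weighted block by moving its points to the best $k$ of them. By (6), the $\ell_z$ norm of this movement is at most $2\rho(X^*)$. Pad with empty blocks and run the schedule. Each merge keeps the $k$ of its at most $2k$ points that are best for the weighted base blocks below it. At the end of a stage, move each weight to the nearest point of the surviving block above it.

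By (6) and Minkowski's inequality, the movement in stage $j$ is at most $2j$ times the $\ell_z$ distance from the base blocks to $X^*$. That distance therefore grows by a factor of at most $2j+1$ in the stage. The final block is a set $X_0$ of at most $k$ input points with $\rho(X_0)\le2^{O(J^2)}\rho(X^*)$.

*Estimating costs.* Send $X_0$ to all nodes and apply Lemma 3 to its span. Then $W\le\rho(X_0)^z$. Write $x=x^\parallel+x^\perp$ relative to $V$, and let $\hat x=x^\perp/\|x^\perp\|$, with $\hat x=0$ if $x\in V$. Define
$$\tilde d(p,x)^2=\|p^\parallel-x^\parallel\|^2+\|p^\perp\|^2+\|x^\perp\|^2 .$$
The root can evaluate this for every $x$. When $x$ is an input point, the announcements alone determine it.

We have $\tilde d(p,x)^2-d(p,x)^2=2\langle p,x^\perp\rangle$ and $\tilde d(p,x)\ge\|x^\perp\|$. Hence $|\tilde d(p,x)-d(p,x)|\le2|\langle p,\hat x\rangle|$. Lemma 3 and Jensen's inequality give $\sum_p\max_{x\in X}|\langle p,\hat x\rangle|^z\le(k\gamma)^{z/2}W$. So the estimate $\tilde\rho$ computed from $\tilde d$ satisfies
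$$|\tilde\rho(X)-\rho(X)|\le2\sqrt{k\gamma}\,\rho(X_0)\qquad\text{for all }X.\tag{7}$$

*Refinement.* Take $\gamma=1/(64k)$, and replace $X_0$ by the at most $k$ input points that minimize $\tilde\rho$. By (6) and (7), the new value of $\rho$ is at most $2\rho(X^*)+\rho(X_0)/2$. After $O(J^2)$ repetitions, $\rho(X_0)\le5\rho(X^*)$. So far $\tilde O(k\Phi)$ points have been transmitted.

Now take $\gamma=\epsilon^2/(10^4k)$. By (7), $\tilde\rho(X)\in(1\pm\epsilon/10)\rho(X)$ for all $X$. Any two inputs with the same view at the root thus have all their costs within a factor $1+\epsilon/2$. The root picks any input consistent with its view and outputs a smallest $(\epsilon/3)$-coreset of it. This is an $\epsilon$-coreset of $P$.

### B.4 Clustering

Start from $X_0$ with $\rho(X_0)\le5\rho(X^*)$. Put $W_0=\rho(X_0)^z$ and $\gamma=\epsilon/(50k)$. The root knows the exact cost of every center set inside a public subspace $V$, and it outputs the best one. It suffices to bound the loss from projecting $X^*$ onto $V$.

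Let $x\in X^*$ serve $p$, and put $D_p=\|p-x\|$ and $a_p=\langle p,\hat x\rangle$. Then
$$\|p-x^\parallel\|^2=D_p^2+2\langle p,x^\perp\rangle-\|x^\perp\|^2\le D_p^2+a_p^2 .$$
For $k$-means, one application of Lemma 3 to the span of $X_0$ bounds the loss by $\sum_pa_p^2\le k\gamma W_0\le\epsilon\,\mathrm{OPT}$.

For $k$-median, apply Lemma 3 repeatedly, each time to the subspace just obtained. Let $r_p$ and $r'_p$ be the distances from $p$ to the subspace before and after an application, and define $a_p$ using the new subspace. Points with $r_p=0$ have $a_p=0$ and can be ignored. The others satisfy
$$\sum_pa_p^2/r_p\le k\gamma W_0 .$$

Call $p$ *far* if its distance to the subspace exceeds $4D_p$. Let $U$ and $U'$ be the total distance from the far points to the subspace before and after the application. A point that is far afterwards was also far before, and it has
$$a_p\ge\|x^\perp\|-D_p\ge r_p'-2D_p\ge r'_p/2 .$$
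By the Cauchy–Schwarz inequality, $U'\le\sqrt{4k\gamma W_0\,U}$. Initially $U\le W_0$, so $U\le8k\gamma W_0$ after $O(\log\log(1/\epsilon))$ applications.

Apply the lemma once more. A point that was far before this application loses at most $|a_p|\le r_p$. Any other point loses at most $a_p^2/(2D_p)\le2a_p^2/r_p$. The total loss is at most $10k\gamma W_0\le\epsilon\,\mathrm{OPT}$. For both objectives, the number of transmissions is $\tilde O(k\Phi/\epsilon)$. ∎
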